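# Bounded Differences and Robust Bandits for Dependent Log-concave Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study statistics that change by at most one when a single observation is replaced. For $n$ independent observations, McDiarmid's inequality bounds their tails by $2\exp(-2t^2/n)$. We determine what replaces this bound when the observations are only uncorrelated and jointly log-concave. The tail is at most $2\exp(-ct^{3/2}/(n\log n))$, and this is optimal up to logarithmic factors in the exponent. The worst-case fluctuation is therefore $n^{2/3+o(1)}$. As an application, UCB policies built on the median, or on any other outlier-robust statistic, make at most $(\log N)^{2+o(1)}$ sub-optimal draws in expectation on such rewards. Order $\log^2N$ is unavoidable.

## 1. Introduction

*Median-based Bandits for Unbounded Rewards* (MBUR) ranks arms by their medians. Its policy M-UCB rests on a Bernstein inequality for order statistics with non-decreasing hazard rate (IHR). That inequality follows Boucheron & Thomas (2012) in combining an Efron–Stein bound with Rényi's representation; see also Zhang & Ong (2021). Both tools require independent rewards, and the calculation is specific to order statistics.

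The median is attractive because a few outliers cannot move it far. For independent data this robustness alone implies concentration. We ask whether the implication survives when independence is replaced by a shape constraint on the joint law. The constraint we use is log-concavity, under which every marginal and conditional reward distribution is IHR.

Our **contributions** are:

1. A bounded differences inequality for every log-concave vector with a well-conditioned correlation matrix. It needs no mixing, smoothness or symmetry assumption (Theorem 1).
2. A construction that matches its tail up to logarithmic factors (Theorem 2).
3. Upper and lower bounds on sub-optimal draws with dependent log-concave rewards (Section 3).

## 2. Concentration Inequalities

This section states the two main results. They are proved in Appendix B.

### 2.1. Problem Setting

**Assumption 1.** The vector $X\in\mathbb R^n$ has a log-concave density, and the eigenvalues of its correlation matrix lie in $[1/\kappa,\kappa]$.

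Uncorrelated coordinates correspond to $\kappa=1$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change between lines.

**Definition 1** (Bounded differences). Let $d_H(x,x')$ be the number of coordinates in which $x$ and $x'$ differ. A Borel function $f:\mathbb R^n\to\mathbb R$ has *bounded differences* if $|f(x)-f(x')|\le d_H(x,x')$ for all $x,x'$.

### 2.2. Upper and Lower Bounds

**Theorem 1** (Bounded differences inequality). *Let $n\ge2$, let $X$ satisfy Assumption 1, and let $f$ have bounded differences. For all $t\ge0$,*

$$\mathbb P\big(|f(X)-\mathbb Ef(X)|\ge t\big)\le 2\exp\Big(-\frac{c\,t^{3/2}}{n\log n}\Big).\tag{1}$$

*The same bound holds with a median of $f(X)$ in place of its mean.*

**Theorem 2** (Optimality). *There are universal constants $c,C,n_0$ with the following property. For $n\ge n_0$ and each integer $1\le d\le cn/\log n$, there are a log-concave vector $X\in\mathbb R^n$ with identity covariance and a function $f$ with bounded differences such that*

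$$\mathbb P(f(X)=0)\ge\frac34,\qquad \mathbb P(f(X)>d)\ge e^{-2}\exp\Big(-\frac{C(d\log n)^{3/2}}{n}\Big).\tag{2}$$

In particular, the largest possible standard deviation of $f(X)$ lies between $cn^{2/3}/\log n$ and $C(n\log n)^{2/3}$.

The exponent comes from a trade-off. We show that after $d$ suitably chosen coordinates are discarded, a remaining coordinate typically has spread at least about $\sqrt{d/n}$ given the other remaining ones. A function of those coordinates then fluctuates by at most about $n/\sqrt d$. Discarding costs $d$, and the two terms balance at $d=n^{2/3}$.

**Comparison with related work:** Extensions of McDiarmid (1989) to dependent data usually assume contraction or mixing of conditional laws (Marton, 1996; Kontorovich & Ramanan, 2008). The entropy inequality of Ascolani et al. (2024) needs two-sided bounds on the Hessian of the log-density. Assumption 1 implies neither condition. For general convex bodies, the coordinate isoperimetric inequality of Laddha & Vempala (2021) has a constant too small to give concentration below the diameter $n$.

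Particular statistics have been treated before. Bobkov & Götze (2010) bound the fluctuation of threshold counts by $n^{2/3}$ under a logarithmic Sobolev inequality, by smoothing the indicator. Latała & Strzelecka (2019) estimate expected order statistics of log-concave vectors. The recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture (Bizeul et al., 2026) controls Euclidean Lipschitz functions, whereas $f$ above may be nowhere continuous. For the full class in Theorem 1, we know of no published $o(n)$ bound on the standard deviation.

## 3. Policy and Sub-optimal Draws

There are $K$ arms, and the $s$-th draw of arm $i$ returns $X_{i,s}$. Every vector $(X_{i,1},\dots,X_{i,s})$ satisfies Assumption 1, and different arms may be dependent. Arm $i$ has a value $m_i$, estimated by $\hat m_{i,s}=\phi_s(X_{i,1},\dots,X_{i,s})$. Let $\Delta_i=\max_jm_j-m_i$. We write $T_i(t)$ for the number of draws of arm $i$ in $t$ rounds and $\Psi_N=\sum_{i:\Delta_i>0}T_i(N)$.

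For $s\ge2$ put $r(s,u)=C_1(u\log s)^{2/3}s^{-1/3}$, where $C_1$ is a large constant. Let $A\subset\mathbb R^s$ be compact with probability at least $1/2$. The median version of Theorem 1, applied to $d_H(\cdot,A)$, gives

$$\mathbb P\big(d_H((X_{i,1},\dots,X_{i,s}),A)>s\,r(s,u)\big)\le2e^{-u}.\tag{3}$$

**Assumption 2** (Robust statistic). There is a known $b>0$ such that, for each arm $i$, each $s\geq 2$ and each $r\in[r(s,1),1/8]$, some compact set $A$ of probability at least $1/2$ satisfies $|\phi_s(x)-m_i|\le br$ whenever $d_H(x,A)\le rs$.

The sample median is an example. Suppose the rewards of arm $i$ share a distribution with median $m_i$ and hazard rate at least $L$ above its lower quartile. Count the rewards below the $(\frac12-2r)$-quantile and those above the $(\frac12+2r)$-quantile. By Theorem 1, both counts are less than $(\frac12-r)s$ with probability at least $3/4$. Replacing $rs$ rewards then leaves the median between these quantiles. The density is at least $L/4$ between the quartiles, so $b=8/L$ works.

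At round $t$ the policy draws an arm maximising $\hat m_{i,s}+D(t,s)$, where $s=T_i(t-1)$. We set $D(t,s)=b\,r(s,3\log t)$ if $s\ge2$ and $r(s,3\log t)\le1/8$. Otherwise the index is $+\infty$.

**Theorem 3** (Sub-optimal draws bound). *Let $\delta_i=\min\{1/8,\Delta_i/(2b)\}$. Under Assumptions 1 and 2, for $N\ge3$,*

$$\mathbb E[\Psi_N]\le C\sum_{i:\Delta_i>0}\frac{\log^2N}{\delta_i^3}\log^2\Big(\frac{\log N}{\delta_i}\Big).$$

**Proposition 1** (Lower bound). *Fix $\Delta>0$. For every sufficiently large $N$ and every policy, there are two arms with median gap $\Delta$ for which $\mathbb E[\Psi_N]\ge\log^2N/(100\Delta^2)$. The rewards of each arm are identically distributed, uncorrelated and jointly log-concave, with unit variance.*

## A. Background

We collect the known results used in the proofs. Throughout, $G$ is a standard Gaussian vector independent of $X$, $H$ is differential entropy, and $\operatorname{sd}$ is standard deviation. We identify a measure with its density. A measure $\pi$ *has Poincaré length* $\rho$ if $\operatorname{Var}_\pi\varphi\le\rho^2\mathbb E_\pi|\nabla\varphi|^2$ for all locally Lipschitz $\varphi$.

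**Theorem 4** (KLS; Theorem 1.1 in Bizeul et al., 2026). *Every log-concave probability measure $\pi$ has Poincaré length $C\|\operatorname{Cov}\pi\|_{op}^{1/2}$, with $C$ universal.*

**(F1)** Marginals, conditionals and convolutions of log-concave densities are log-concave. A log-concave density $e^{-W}$ on $\mathbb R^k$ satisfies $\mathbb EW\le\min W+k$. If it is centred with identity covariance, then $W\le\min W+Ck$ on the ball of radius $1/9$ about the origin (Lovász & Vempala, 2007, Theorem 5.14).

**(F2)** Poincaré length $\rho$ passes to marginals. It implies $\mathbb P(|\varphi-\mathbb E\varphi|>t)\le6e^{-t/\rho}$ for 1-Lipschitz $\varphi$. If $\nabla^2W\succeq\sigma^{-2}\mathrm{Id}$, then $e^{-W}$ has Poincaré length $\sigma$, and this tail is at most $2e^{-t^2/(2\sigma^2)}$.

**(F3)** Let $e^{-W}$ be a probability density with $W$ smooth and convex, and let $\mathcal Lw=\Delta w-\nabla W\cdot\nabla w$. The functions $\mathcal Lw$ with $w\in C_c^\infty$ are dense among the mean-zero functions in $L^2(e^{-W})$. They satisfy $\mathbb E\|\nabla^2w\|_{HS}^2\le\mathbb E(\mathcal Lw)^2$ (Cordero-Erausquin et al., 2004).

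**(F4)** Let $v>0$ be IHR, meaning that its survival function is log-concave. Then $\mathbb P(v\le t)\le t/\mathbb Ev$ and $\mathbb Ev^{2k}\le\binom{2k}{k}(\mathbb Ev^k)^2$ (Barlow & Proschan, 1975).

## B. Proof

The proof of Theorem 1 uses six lemmas, which we establish first. The oscillation of $f$ is at most $n$, so we may assume that $n$ exceeds a constant. Hamming distance is unchanged by rescaling and translating coordinates. We may therefore take the law $\mu_0=e^{-V_0}$ of $X$ to be centred, with covariance eigenvalues in $[1/\kappa,\kappa]$.

### B.1. Regularisation

**Lemma 1.** *There is a centred log-concave density $\mu=e^{-V}$ such that:*

*(a) $\mu_0\le C\mu$, and the covariance eigenvalues of $\mu$ lie in $[c,C]$;*

*(b) $V$ is smooth and $Cn^2$-Lipschitz, and its derivatives of every positive order are bounded;*

*(c) $\mathbb EV(\lambda G)\le\min V+2n$, where $\lambda=c/\sqrt{\log n}$.*

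Part (c) is a Gaussian comparison of the kind proved by Eldan & Lehec (2014) and Bizeul & Klartag (2025). It uses the stochastic localization of Eldan (2013).

*Proof.* Let $\mu$ be the law of $(1+1/n)X+Z$. Here $Z$ is independent of $X$, with density proportional to $\exp(-\sqrt{1+\Lambda^2|z|^2})$, and $\Lambda=Cn^2$. The logarithm of this density is $\Lambda$-Lipschitz. Each derivative of the density is bounded by a multiple of the density itself. Both properties survive convolution, which proves (b). The covariance bounds follow from $\mathbb E|Z|^2\le Cn^2/\Lambda^2$.

By (F1), $V_0\le\min V_0+Cn$ on a ball of radius $c$ about the origin. Convexity then gives

$$V_0\Big(\frac{x-z}{1+1/n}\Big)\le V_0(x)+C\qquad\text{for }|z|\le c/n.$$

If the constant in $\Lambda$ is large, then $\mathbb P(|Z|\le c/n)\ge1/2$. Hence $\mu\ge c\mu_0$, which proves (a).

For (c), let $\Sigma=\operatorname{Cov}\mu$ and $\varphi=V\circ\Sigma^{1/2}$, and let $\Sigma^{1/2}\tilde X\sim\mu$. Observe the process $t\tilde X$ plus an independent Brownian motion. The posterior at time $t$ is log-concave. Its mean $a_t$ and covariance $A_t$ satisfy

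$$da_t=A_t\,dB_t,\qquad dA_t=\sum_j\Gamma_j\,dB_{t,j}-A_t^2\,dt,\qquad \Gamma_j=\mathbb E_t[\bar x_j\bar x\bar x^\top].$$

Here $B$ is a Brownian motion, $\mathbb E_t$ is the posterior expectation, $\bar x=x-a_t$, $a_0=0$ and $A_0=\mathrm{Id}$.

For a unit vector $\theta$ put $P=\mathbb E_t[(\theta\cdot\bar x)\bar x\bar x^\top]$. Cauchy–Schwarz and Theorem 4 give

$$\theta^\top\sum_j\Gamma_j^2\,\theta=\|P\|_{HS}^2=\operatorname{Cov}_t(\theta\cdot\bar x,\ \bar x^\top P\bar x)\le C\|A_t\|_{op}^{3/2}\|P\|_{HS}.$$

Thus $\sum_j\Gamma_j^2\preceq C\,\mathrm{Id}$ until the first time $\tau$ at which $\|A_t-\mathrm{Id}\|_{op}=1/2$.

Let $S_t$ be the martingale part of $A_{t\wedge\tau}-\mathrm{Id}$. By Itô's formula, $e^{-C\beta^2t}\operatorname{tr}e^{\beta S_t}$ is a supermartingale for each real $\beta$. For $t\le1/9$ the accumulated drift has norm at most $1/4$, so $\tau\le t$ forces $\|S_\tau\|_{op}\ge1/4$. Optimising over $\beta$ gives $\mathbb P(\tau\le t)\le2ne^{-c/t}$.

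Let $\tilde A_r=A_r$ before $\tau$ and $\tilde A_r=\mathrm{Id}$ afterwards, and put $\tilde a_r=\int_0^r\tilde A\,dB$. The function $\psi(r,z)=\mathbb E\varphi(z+\frac12B_{t-r})$ is convex in $z$, and $\tilde A_r^2\succeq\frac14\mathrm{Id}$. So $\psi(r,\tilde a_r)$ is a submartingale, and

$$\mathbb E\varphi(\tfrac12B_t)\le\mathbb E\varphi(\tilde a_t)\le\mathbb E\varphi(a_{t\wedge\tau})+Cn^2\sqrt{nt\,\mathbb P(\tau\le t)}\le\mathbb E_\mu V+1.$$

The second step uses (b). The last uses Jensen's inequality and $t=c/\log n$. Finally, $\frac12\Sigma^{1/2}B_t$ is distributed as $\lambda G$ plus an independent centred Gaussian. Jensen's inequality and (F1) now give (c). □

From now on we work with $\mu$ and with its Gaussian posteriors

$$\pi_{\sigma,y}(x)\propto\exp\Big(-V(x)-\frac{|x-y|^2}{2\sigma^2}\Big),\qquad n^{-3}\le\sigma\le n.$$

Their Poincaré lengths are $\rho=C$ and $\rho=\sigma$, respectively.

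### B.2. Variance and Conditional Spread

**Definition 2** (Conditional spread). For a density $\pi$, a set $I\subset\{1,\dots,n\}$ and $i\in I$, let

$$\ell_i(I)=\exp H_\pi(X_i\mid X_{I\setminus i}),\qquad R_\pi(I)=\sum_{i\in I}\ell_i(I)^{-2}.$$

Let $f_I(x)$ be the value of $f$ after the coordinates outside $I$ are set to zero. Then $|f_I-f_{I'}|\le|I\setminus I'|$ for $I'\subset I$.

The next lemma shows that an average conditional entropy controls the conditional densities themselves. The reason is that the radius of a random section is IHR, as in Berwald's inequality.

**Lemma 2.** *Let $(\xi,\zeta)\in\mathbb R^k\times\mathbb R^l$ have a positive log-concave density. Let $M(\zeta)$ be the maximum of the conditional density of $\xi$ given $\zeta$, and let $Z=\mathbb EM$. Then*

$$e^{-H(\xi\mid\zeta)}\le Z\le8^ke^{-H(\xi\mid\zeta)}.\tag{4}$$

*If $k=1$ and $M\le M_0$, then $\mathbb EM^2\le Z^2(1+4\log(M_0/Z))$.*

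*Proof.* The left inequality follows from $H(\xi\mid\zeta)\ge-\mathbb E\log M$ and Jensen's inequality.

Write the density as $e^{-W}$ and put $w(\zeta)=\min_\xi W(\xi,\zeta)$, so that $Z=\int e^{-w}$. Let $Q$ be the probability measure with density $e^{-z}/Z$ on the convex set $\{(\zeta,z):z\ge w(\zeta)\}$. Define

$$v(\zeta,z)=\operatorname{vol}\{\xi:W(\xi,\zeta)\le z\}^{1/k}.$$

This function is concave by the Brunn–Minkowski inequality. Since $Q$ is log-concave, $v$ is IHR under $Q$. Integrating in $z$ gives $\mathbb E_Q[v^k\mid\zeta]=1/M(\zeta)$ and $\mathbb E_Qv^k=1/Z$.

Under the original law, let $z$ be $W(\xi,\zeta)$ plus an independent standard exponential. Then $(\zeta,z)$ has law $Zv^kQ$. Given $(\zeta,z)$, the vector $\xi$ is uniform on a set of volume $v^k$. By Jensen's inequality and (F4),

$$H(\xi\mid\zeta,z)\le\log(Z\,\mathbb E_Qv^{2k})\le\log(4^k/Z).$$

By (F1), $z-w(\zeta)$ is non-negative with conditional mean at most $k+1$. The exponential law maximises entropy under this constraint, so

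$$H(\xi\mid\zeta)-H(\xi\mid\zeta,z)=H(z\mid\zeta)-1\le\log(k+1)\le k\log2.$$

This proves (4).

Now let $k=1$. Conditional Markov's inequality and (F4) give $Q(M\ge r)\le2Q(v\le2/r)\le4Z/r$. The $\zeta$-marginal of $Q$ has density $M/Z$ relative to the original one. Therefore

$$\mathbb EM^2=Z\int_0^{M_0}Q(M\ge r)\,dr\le Z^2+4Z^2\log(M_0/Z).\qquad\square$$

The following bound takes the place of the Efron–Stein inequality. Its proof uses Bochner duality, as in Barthe & Klartag (2020).

**Lemma 3.** *Let $\pi$ be $\mu$ or one of the posteriors, with Poincaré length $\rho$ as above. For every $I$,*

$$\operatorname{sd}_\pi(f_I)\le2\sqrt n+C\rho\sqrt{R_\pi(I)\log n}.$$

*Proof.* First let $p$ be a smooth positive log-concave density on $\mathbb R$, with maximum $M$ at $0$, and let $g\in C_c^\infty(\mathbb R)$. Let $q(t)$ be the mass beyond $t$, on the side away from $0$. Monotonicity of the hazard rate on each side gives $Mq(t)\le p(t)$. Hence

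$$M|g(0)|\le M\int|g|p+M\int|g'|q\le M\int|g|p+\int|g'|p.$$

Integration by parts on the two half-lines gives $\int|g||p'|\le2M|g(0)|+\int|g'|p$. Combining these,

$$\int|(gp)'|\le4\int|g'|p+2M\int|g|p.\tag{5}$$

Now work with the marginal $\pi_I$, which is smooth by Lemma 1(b). Let $M_i$ be the maximum of the conditional density of $X_i$ given $X_{I\setminus i}$. For $w\in C_c^\infty(\mathbb R^I)$,

$$\begin{aligned}
|\mathbb E[f_I\,\mathcal Lw]|&=\Big|\sum_{i\in I}\int f_I\,\partial_i(\pi_I\,\partial_iw)\Big|\\
&\le\sum_{i\in I}\mathbb E\big[2|\partial_{ii}w|+M_i|\partial_iw|\big]&&(6)\\
&\le\Big(2\sqrt n+\rho\big(\textstyle\sum_i\mathbb EM_i^2\big)^{1/2}\Big)\|\mathcal Lw\|_2.&&(7)
\end{aligned}$$

For (6), note that $\partial_i(\pi_I\partial_iw)$ integrates to zero on every line in direction $i$. On such a line $f_I$ is within $1/2$ of a constant, so (5) applies with a factor $1/2$. Step (7) uses Cauchy–Schwarz, (F3), and the bound $\|\nabla w\|_2\le\rho\|\mathcal Lw\|_2$. That bound follows from $\mathbb E|\nabla w|^2=-\operatorname{Cov}(w,\mathcal Lw)$.

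By the density statement in (F3), the bracket in (7) bounds $\operatorname{sd}_\pi(f_I)$. It remains to estimate $\mathbb EM_i^2$.

The potential of $\pi_I$ is a $Cn^2$-Lipschitz function plus a quadratic with Hessian at most $n^6\mathrm{Id}$. Each conditional density therefore stays within a constant factor of its maximum up to distance $n^{-3}$ from its mode. Thus $M_i\le Cn^3$. Also $\ell_i(I)\le C\rho\le Cn$, since $\operatorname{Var}X_i\le\rho^2$. Lemma 2 now gives $\mathbb EM_i^2\le C\ell_i(I)^{-2}\log n$. □

### B.3. Discarding Coordinates

We now choose $I$ so that $R_\pi(I)$ is small. This is the central step of the proof.

**Lemma 4.** *Let $X\sim\pi$ be log-concave. Suppose that $H(X+\varepsilon G)-H(X)\le d$ for some $\varepsilon>0$ and some integer $1\le d\le n$. Then there is a set $I$ with $n-|I|<d$ and $R_\pi(I)\le2d/\varepsilon^2$.*

*Proof.* For $\mathbf v\in[0,\infty)^n$ let $\Phi(\mathbf v)$ be the entropy of $(X_i+\sqrt{v_i}\,G_i)_{i\le n}$, and let $p$ be the density of this vector. The function $\Phi$ is non-decreasing in each variable. On the open orthant, the heat equation and integration by parts give

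$$\frac{\partial\Phi}{\partial v_i}=\frac12\int\frac{(\partial_ip)^2}{p},\qquad\frac{\partial^2\Phi}{\partial v_i\partial v_j}=-\frac12\int(\partial_{ij}\log p)^2\,p$$

(see Payaró & Palomar, 2009). The matrix $-\nabla^2\log p$ is positive semidefinite by (F1). By the Schur product theorem, so is its entrywise square. Hence $\Phi$ is concave on the open orthant.

Suppose that $R_\pi(I)>2d/\varepsilon^2$ whenever $n-|I|<d$. Start from $I=\{1,\dots,n\}$ and $\mathbf v=0$, and repeat the following step $d$ times:

> Pick $i\in I$ with probability $\ell_i(I)^{-2}/R_\pi(I)$, set $v_i=\ell_i(I)^2$, and remove $i$ from $I$.

At each step the expected increase of any $v_i$ is at most $1/R_\pi(I)$. So $\mathbb Ev_i\le\varepsilon^2/2$ at the end. Monotonicity and concavity give

$$\mathbb E\Phi(\mathbf v)\le\mathbb E\Phi(\mathbf v+\tfrac{\varepsilon^2}{2}\mathbf1)\le\Phi(\varepsilon^2\mathbf1)\le H(X)+d.\tag{8}$$

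For every outcome, the chain rule gives $H(X)=H(X_I)+\frac12\sum_{i\notin I}\log v_i$, where $I$ is the final set. Given $X_I$, the entropy of the noisy coordinates is at least that of their noise. Thus

$$\Phi(\mathbf v)\ge H(X_I)+\tfrac12\sum_{i\notin I}\log(2\pi e\,v_i)=H(X)+\tfrac d2\log(2\pi e)>H(X)+d.$$

This contradicts (8). □

A good set $I$ can be repaired cheaply after a change of measure.

**Lemma 5.** *Let $\pi,\pi'$ be positive log-concave densities with $\mathrm{KL}(\pi'\,\|\,\pi)\le\chi$. Every set $I$ has a subset $I'$ with $|I\setminus I'|\le2\chi$ and $R_{\pi'}(I')\le(8e)^2R_\pi(I)$.*

*Proof.* Fix the numbers $\ell_i=\ell_i(I)$, computed under $\pi$. Starting from $I'=I$, remove one at a time any $i$ for which $H_{\pi'}(X_i\mid X_{I'\setminus i})<\log(\ell_i/(8e))$. When this stops, the bound on $R_{\pi'}(I')$ holds.

Let $S=I\setminus I'$ and $k=|S|$. The chain rule gives

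$$H_{\pi'}(X_S\mid X_{I'})\le\sum_{i\in S}\log\ell_i-k\log(8e),\qquad H_\pi(X_S\mid X_{I'})\ge\sum_{i\in S}\log\ell_i.\tag{9}$$

The second inequality also uses that conditioning reduces entropy. Let $M$ be the maximum of the conditional density of $X_S$ given $X_{I'}$ under $\pi$. Then

$$-H_{\pi'}(X_S\mid X_{I'})\le\chi+\mathbb E_{\pi'}\log M\le2\chi+\log\mathbb E_\pi M\le2\chi+k\log8-H_\pi(X_S\mid X_{I'}).$$

The three steps use the chain rule for relative entropy, its variational formula, and (4). Comparing with (9) gives $k\le2\chi$. □

### B.4. Posterior Means

Write $\bar f_\sigma(y)=\mathbb E_{\pi_{\sigma,y}}f$. Call $(\sigma,y)$ *regular* if

$$\mathbb E_{\pi_{\sigma,y}}|X|^2\le C_2n\qquad\text{and}\qquad\big|\mathbb E_{\pi_{\sigma,y}}[(X-y)\cdot X]\big|\le C_2\sigma n^{3/4}.$$

Let $X\sim\mu$ and $r=2\sqrt n$. By (F2), $\||X|^2\|_r\le Cn$, and therefore $\|G\cdot X\|_r\le Cn^{3/4}$. Conditional Jensen's inequality and Markov's inequality show that, for a suitable constant $C_2$,

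$$\mathbb P\big((\sigma,X+\sigma G)\text{ is not regular}\big)\le2e^{-2\sqrt n}.\tag{10}$$

**Lemma 6.** *For $a\ge1$ let $\beta(\sigma,a)=(a\sigma n\log n)^{2/3}+a\sqrt n\log n+a^3$. If $(\sigma,y)$ is regular and $|y'-y|\le a\sigma$, then*

$$\operatorname{sd}_{\pi_{\sigma,y}}(f)\le C\beta(\sigma,1),\qquad|\bar f_\sigma(y')-\bar f_\sigma(y)|\le C\beta(\sigma,a).$$

*Also $\operatorname{sd}_\mu(f)\le C(n\log n)^{2/3}$.*

*Proof.* Let $X\sim\pi=\pi_{\sigma,y}=e^{-W}$. For $\eta\in(0,1]$ put $X'=(X+\eta\lambda G)/(1+\eta)$. Then

$$\begin{aligned}
H(X+\eta\lambda G)-H(X)&\le n\eta+\mathbb EW(X')-\mathbb EW(X)&&(11)\\
&\le C\big(\eta n+\eta n^{3/4}/\sigma+\eta^2n/\sigma^2\big).&&(12)
\end{aligned}$$

Step (11) uses the scaling of entropy and $H(X')\le\mathbb EW(X')$. In (12), convexity and Lemma 1(c) give $\mathbb EV(X')-\mathbb EV(X)\le2\eta n$. The quadratic part of $W$ is controlled by regularity and the identity

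$$\mathbb E|X'-y|^2-\mathbb E|X-y|^2=-2\eta'\,\mathbb E[(X-y)\cdot X]+\eta'^2(\lambda^2n+\mathbb E|X|^2),\qquad\eta'=\frac{\eta}{1+\eta}.$$

Take $d=\lceil\sqrt n+(a\sigma n\log n)^{2/3}\rceil$. If $d>n$, the claim for this $a$ is trivial. Otherwise choose $\eta=c\min\{d/n,\ \sigma\sqrt{d/n}\}$, which makes (12) at most $d$. Lemma 4 with $\varepsilon=\eta\lambda$ gives a set $I$ with $n-|I|<d$ and

$$\sigma\sqrt{R_\pi(I)\log n}\le C\big(\sigma n/\sqrt d+\sqrt n\big)\log n.\tag{13}$$

For $a=1$, Lemma 3 and $|f-f_I|\le d$ give the first claim.

The claim for $\mu$ follows in the same way. Only the term $\eta n$ appears in (12), so we take $d=\lceil(n\log n)^{2/3}\rceil$ and $\eta=cd/n$.

For the second claim, put $\theta=(y'-y)/\sigma^2$ and $\pi_r=\pi_{\sigma,y+r(y'-y)}\propto e^{r\theta\cdot x}\pi$ for $r\in[0,1]$. By (F2), $\operatorname{Var}_{\pi_r}(\theta\cdot X)\le a^2$. Integrating in $r$ gives $\mathrm{KL}(\pi_r\,\|\,\pi)\le a^2/2$. Lemmas 5 and 3 then yield

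$$\Big|\frac{d}{dr}\mathbb E_{\pi_r}f_I\Big|=|\operatorname{Cov}_{\pi_r}(f_I,\theta\cdot X)|\le a\Big(a^2+2\sqrt n+C\sigma\sqrt{R_\pi(I)\log n}\Big).$$

Integrate over $r$, insert (13), and add $2d$ for replacing $f$ by $f_I$ at the two endpoints. □

### B.5. Proof of Theorem 1

We reveal $X$ through increasingly precise Gaussian observations. Lemma 6 controls the change of the posterior mean of $f$ at each stage.

*Proof.* Let $X\sim\mu$ and $1\le u\le\sqrt n$. Put $\sigma_k=2^{-k/2}\sqrt u$, and let $J\le C\log n$ be the first index with $\sigma_J\le n^{-5/2}$. With independent standard Gaussian vectors $G_k$, define

$$Y_0=X+\sigma_0G_0,\qquad Y_k=\tfrac12(Y_{k-1}+X+\sigma_{k-1}G_k).$$

Then $(X,Y_k)$ is distributed as $(X,X+\sigma_kG)$, and the law of $X$ given $Y_0,\dots,Y_k$ is $\pi_{\sigma_k,Y_k}$. Let $F_k=\bar f_{\sigma_k}(Y_k)$ and $a_k=C\sqrt{u+k}$. By (10), all pairs $(\sigma_k,Y_k)$ are regular outside an event of probability $Ce^{-u}$.

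*First observation.* By Chebyshev's inequality, $Y_0$ lies with probability at least $3/4$ in the closed set

$$\mathcal B_0=\{y:|\bar f_{\sigma_0}(y)-\mathbb E_\mu f|\le2\operatorname{sd}_\mu f\}.$$

Apply (F2) to the Euclidean distance from $X+\sqrt u\,G_0$ to $\mathcal B_0$, first in $G_0$ and then in $X$. Outside an event of probability $e^{-u}$, this distance is at most $Cu=a_0\sigma_0$. If $(\sigma_0,Y_0)$ is also regular, Lemma 6 gives

$$|F_0-\mathbb E_\mu f|\le C\beta(\sigma_0,a_0).$$

*Later observations.* Let $k\ge1$ and condition on $Y_0,\dots,Y_{k-1}$. With probability at least $3/4$, $Y_k$ lies in

$$\mathcal B_k=\{y:|\bar f_{\sigma_k}(y)-F_{k-1}|\le2\operatorname{sd}(f(X)\mid Y_{k-1})\}.$$

The conditional potential of $(X,\sigma_{k-1}G_k)$ has Hessian at least $\sigma_{k-1}^{-2}\mathrm{Id}$. By (F2), $Y_k$ is within distance $a_k\sigma_k$ of $\mathcal B_k$ outside an event of probability $e^{-u-k}$. If the pairs at stages $k-1$ and $k$ are also regular, Lemma 6 gives

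$$|F_k-F_{k-1}|\le C\beta(\sigma_k,a_k).$$

*Last stage.* Let $\gamma=N(y,\sigma_J^2\mathrm{Id})$. Lemma 1(b) gives $|V(y+\sigma_JG)-V(y)|\le C|G|/\sqrt n$. Hence $d\pi_{\sigma_J,y}/d\gamma$ has $L^2(\gamma)$ norm at most $C$. The measure $\gamma$ is a product, so McDiarmid's inequality and Cauchy–Schwarz give

$$\pi_{\sigma_J,y}(|f-\mathbb E_\gamma f|>t)\le Ce^{-t^2/n}.$$

It follows that $|f(X)-F_J|\le C\sqrt{un}$ outside an event of probability $Ce^{-u}$.

*Summation.* The $\sigma_k$ decrease geometrically and $u\le\sqrt n$. Therefore

$$\sum_{k=0}^J\beta(\sigma_k,a_k)\le C(un\log n)^{2/3}+C\sqrt{un}\log^3n\le C(un\log n)^{2/3}.$$

The exceptional probabilities sum to at most $Ce^{-u}$, so

$$\mu\big(|f-\mathbb E_\mu f|>C(un\log n)^{2/3}\big)\le Ce^{-u}.\tag{14}$$

For $u>\sqrt n$ the threshold exceeds $n$, so (14) holds for all $u\ge1$.

Since $\mu_0\le C\mu$, the same bound holds under $\mu_0$, still centred at $\mathbb E_\mu f$. Consequently the mean and every median of $f$ under $\mu_0$ lie within $C(n\log n)^{2/3}$ of that centre. Recentring and decreasing $c$ gives (1). □

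### B.6. Proof of Theorem 2

The example is a rotated vector of independent exponentials. A typical point lies close to many faces of the support, and these faces block every long sparse move.

*Proof.* Let $\xi_1,\dots,\xi_n$ be independent standard exponentials, and let $U$ be an independent Haar orthogonal matrix. For each fixed $U$, the vector $X=U\xi$ is log-concave with identity covariance.

Put $k=\lceil C_0d\log n\rceil$ with $C_0$ large. We have $k\le n/4$ when the constant $c$ in the theorem is small. Let $S$ index the $k$ smallest entries of $\xi$. Consider three events:

1. $\xi_j\le40k/n$ for all $j\in S$.
2. $\min_{j\in S}(U^\top z)_j\le-|z|/(4\sqrt n)$ for every $z$ with at most $d$ non-zero entries.
3. $\|Ue_1\|_\infty\le C\sqrt{\log n/n}$.

By Rényi's representation, the $k$-th smallest entry of $\xi$ has mean $\sum_{j=0}^{k-1}1/(n-j)\le2k/n$. So the first event has probability at least $0.95$.

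For the second, take a $1/(4\sqrt n)$-net of the $d$-sparse unit vectors, of size at most $n^{2d}$. For a fixed unit vector $z$, the vector $U^\top z$ is distributed as $G/|G|$, independently of $S$. Its minimum over $S$ is at most $-1/(2\sqrt n)$, unless $|G|>2\sqrt n$ or $G_j>-1$ for all $j\in S$. Thus the second event fails with probability at most $n^{2d}(e^{-n/2}+0.85^k)\le0.01$.

The third event has probability at least $0.99$, since $Ue_1$ is uniform on the sphere.

By Fubini's theorem, we can fix $U$ so that all three events hold for a set of $\xi$ of probability at least $0.9$. Call these points good. Suppose that $\xi$ is good, that $\xi'\in[0,\infty)^n$, and that $z=U\xi'-U\xi$ has at most $d$ non-zero entries. For $j\in S$ we have $(U^\top z)_j\ge-\xi_j\ge-40k/n$. The second event then gives $|z|\le160k/\sqrt n$, and the third gives

$$|\xi_1'-\xi_1|=|Ue_1\cdot z|\le\|Ue_1\|_\infty\sqrt d\,|z|\le a,\qquad a:=C(d\log n)^{3/2}/n.\tag{15}$$

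Since $0.9-e^{-2}>3/4$, the set $\{U\xi:\xi\text{ good},\ \xi_1\le2\}$ has a compact subset $A$ of probability at least $3/4$. Take $f=d_H(\cdot,A)$. By (15), $f(U\xi')>d$ whenever $\xi_1'>2+a$. This event has probability $e^{-2-a}$. □

### B.7. Proof of Theorem 3

*Proof.* Assumption 2 and (3) give $\mathbb P(|\hat m_{i,s}-m_i|>D(t,s))\le2t^{-3}$ whenever the index is finite. Fix a sub-optimal arm $i$ and an optimal arm. The probability that either confidence bound fails at round $t$, for some $s<t$, is at most $4t^{-2}$.

If neither fails, arm $i$ is drawn only when its index is infinite or $2D(t,s)\ge\Delta_i$. In both cases, either $s\le1$ or $r(s,3\log N)\ge\delta_i$. The latter condition reads $s/\log^2s\le C\delta_i^{-3}\log^2N$, which implies

$$s\le C\delta_i^{-3}\log^2N\,\log^2(\log N/\delta_i).$$

Adding $\sum_t4t^{-2}$ and summing over arms completes the proof. □

### B.8. Proof of Proposition 1

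*Proof.* Arm 1 has independent standard Gaussian rewards. Let $n=\lfloor\log^2N/(32\Delta^2)\rfloor$. Under $\mathbb P_\pm$, arm 2 is independent of arm 1 and consists of independent blocks of length $n$, each distributed as

$$\pm\Delta\mathbf1+Z+\zeta\mathbf1/\sqrt n.$$

Here $Z$ is a standard Gaussian on $\mathbf1^\perp$, and $\zeta$ is independent of $Z$ with density proportional to $e^{-\sqrt2|\zeta|}$. These streams have the required properties, and arm 2 has median $\pm\Delta$.

The likelihood ratio of one block is at most $\exp(2\sqrt2\,\Delta\sqrt n)\le\sqrt N$ in either direction. The event $E=\{T_2(N)\le n\}$ depends on arm 2 only through its first block.

If $\mathbb P_-(E)\le1/2$, then $\mathbb E_-[\Psi_N]\ge n/2$. Otherwise $\mathbb P_+(E)\ge1/(2\sqrt N)$, so $\mathbb E_+[\Psi_N]\ge(N-n)/(2\sqrt N)$. For large $N$, both bounds exceed $\log^2N/(100\Delta^2)$. □

## C. Discussion

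Theorems 1 and 2 determine the powers of $t$ and $n$, but leave a logarithmic gap. Theorem 3 and Proposition 1 determine the power of $\log N$, but do not match in the gap $\Delta$.

Theorem 4 is quoted from a recent preprint. It enters only through the value of the Poincaré constant. With the earlier bound $C\sqrt{\log n}\,\|\operatorname{Cov}\pi\|_{op}^{1/2}$ of Klartag (2023) on the Poincaré length, the same proof gives (1) with a larger power of $\log n$.
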